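# Bootstrap inference for linear regression on unpaired grouped data: a short proof through an exact error formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a response and its covariates are measured on different units, a linear regression can still be fitted if every unit carries a group label. Arsenteva, Benadjaoud and Cardot proposed a moment estimator and an optimal transport estimator for this design. Their main result is that both are asymptotically Gaussian and that the stratified bootstrap is strongly consistent, with valid percentile intervals. We give a short proof. Factoring two differences of squares yields an exact error formula for the optimal transport estimator, similar to that of least squares. Comparing this formula at two data sets reduces the result to the central limit theorems for sample means and bootstrap means. The parameter set need not be compact, and the asymptotic covariance matrices are explicit. The original statements omit three conditions: an interior parameter, a fourth moment for the response, and nondegeneracy. We add them where they are needed and show that none can be dropped.

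## 1 Introduction

Many biological measurements destroy the sample on which they are made. A predictor and an outcome must then be recorded on separate cohorts, which share only an experimental condition such as a dose or a time point. Arsenteva et al. (2024) use this label to estimate a linear regression in two ways: by matching group means, and by minimizing a Gaussian Wasserstein distance within groups. Their main result consists of four statements. Their Propositions 4.1 and 4.2 give asymptotic normality, and their Propositions 6.1 and 6.2 give the validity of the bootstrap. We keep these numbers below.

The moment estimator is a two-sample instrumental variables estimator, with the group as instrument (Angrist and Krueger, 1992; Inoue and Solon, 2010; Schur et al., 2026). Its limit law is known in that literature. The difficulty lies with the optimal transport estimator, which has no closed form. Arsenteva et al. (2024) prove uniform convergence of its criterion on a compact set, compute the Hessian, invert it through a block determinant, and bound third derivatives. They then repeat the uniform convergence and the Taylor expansion for the bootstrap.

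We know of no other written proof, but minimum distance theory offers two routes. The first shows that the minimizer is a differentiable function of the sample moments (Birch, 1964; Shapiro, 1983; Kasy, 2015, Section 5.4). For an almost sure result, it combines consistency of the minimizer, the implicit function theorem and a bootstrap delta method (Shao and Tu, 1995, Theorem 3.1). The second applies the mean value theorem to the residuals in the normal equations (Hansen, 1982; Newey and McFadden, 1994, Theorem 3.2; see also Ferguson, 1958, on equations linear in the residuals). It gives normality quickly. However, it involves unspecified intermediate points, and the almost sure bootstrap result needs a further argument.

In this work we start from the second route and make its expansion explicit. The normal equations can be written with residuals of variances instead of standard deviations. These residuals are quadratic in the parameter, so the intermediate point is exactly the midpoint. The resulting formula can be subtracted from its bootstrap copy, as in the usual stability estimate for fixed points of contractions. This gives one deterministic inequality, which serves for both estimators and for both the sample and the resample. We use no uniform law of large numbers, Hessian, implicit function theorem, delta method or theorem on M-estimators.

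Three of the original propositions are false when read literally, so we prove them with the following corrections.

- For the optimal transport estimator, the true parameter is assumed to be an interior point. The original proof already uses this.
- For the same estimator, we assume $\mathbb E Y^4<\infty$ instead of $\mathbb E Y^2<\infty$. Proposition 4.2 fails for *every* model that meets our other assumptions and violates this one.
- For the bootstrap, we exclude the cases in which a coordinate has zero asymptotic variance. The original conclusion fails in *every* such case.

The proof occupies Appendix B. Appendix C serves only to justify the corrections.

## 2 Identification

Let $X\in\mathbb R^d$ and $Y\in\mathbb R$ be square integrable, and let the label $G$ take each of the values $1,\dots,K$ with positive probability. The model is

$$Y=\beta_0+b^\top X+\epsilon ,$$

where $\epsilon$ is independent of $(X,G)$, with mean zero and variance $\sigma_\epsilon^2$. Write $\beta=(\beta_0,b)=(\beta_0,\beta_1,\dots,\beta_d)$ and $\theta_0=(\beta,\sigma_\epsilon^2)$.

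Given $G=k$, let $\mu_Y^k,\mu_X^k$ be the means and $\sigma_k^2,\Gamma_k$ the variances of $Y$ and $X$. Under the same conditional law, put $U_k=b^\top(X-\mu_X^k)$ and $V_k=Y-\mu_Y^k=U_k+\epsilon$.

### 2.1 Moment approach

Let $M$ be the matrix with rows $(1,\mu_X^{k\top})$. The group means satisfy

$$(\mu_Y^k)_k=M\beta. \tag{1}$$

They determine $\beta$ under the assumption

$$\mathbf H_1:\quad \operatorname{rank}M=d+1 .$$

### 2.2 Optimal transport approach

The squared Wasserstein distance between $\mathcal N(m,\sigma^2)$ and $\mathcal N(m',\sigma'^2)$ is $(m-m')^2+(\sigma-\sigma')^2$. Minimizing it within groups uses both (1) and

$$\sigma_k^2=b^\top\Gamma_kb+\sigma_\epsilon^2. \tag{2}$$

No variable is assumed to be Gaussian. The minimum is taken over a closed set $\Theta\subset\mathbb R^{d+1}\times[0,\infty)$, which may be the whole half-space. We assume

$$\mathbf H_2:\quad \theta_0\text{ is an interior point of }\Theta\text{ in }\mathbb R^{d+2}.$$

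In particular $\sigma_k^2\ge\sigma_\epsilon^2>0$ under $\mathbf H_2$.

## 3 Data and estimators

We observe $2K$ independent i.i.d. samples of size $n$, one of $X$ and one of $Y$ in each group. In group $k$, let $y_k$, $x_k$, $q_k$, $Q_k$ be the respective sample averages of the centered variables

$$Y-\mu_Y^k,\qquad X-\mu_X^k,\qquad (Y-\mu_Y^k)^2-\sigma_k^2,\qquad (X-\mu_X^k)(X-\mu_X^k)^\top-\Gamma_k .$$

The empirical means and variances are then

$$\widehat\mu_Y^k=\mu_Y^k+y_k,\quad \widehat\mu_X^k=\mu_X^k+x_k,\quad \widehat\sigma_k^2=\sigma_k^2+q_k-y_k^2,\quad \widehat\Gamma_k=\Gamma_k+Q_k-x_kx_k^\top. \tag{3}$$

Let $\widehat M$ be the matrix with rows $(1,\widehat\mu_X^{k\top})$.

### 3.1 Moment estimator

For a diagonal matrix $w$ of positive weights, set

$$\widehat\beta^M=(\widehat M^\top w\widehat M)^{-1}\widehat M^\top w\,(\widehat\mu_Y^k)_k .$$

This is a function of $z=(y_k,x_k)_k$.

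### 3.2 Optimal transport estimator

For $\theta=(\gamma_0,g,s)\in\Theta$, put $\tau_k=(g^\top\widehat\Gamma_kg+s)^{1/2}$. Given weights $\pi_k>0$, the estimator $\widehat\theta^W=(\widehat\beta^W,\widehat s)$ is a minimizer over $\Theta$ of

$$\varphi_n(\theta)=\sum_{k=1}^K\pi_k\Big[(\widehat\mu_Y^k-\gamma_0-g^\top\widehat\mu_X^k)^2+(\widehat\sigma_k-\tau_k)^2\Big]. \tag{4}$$

A minimizer exists when $\widehat M$ has full rank: on a sublevel set, the first squares bound $(\gamma_0,g)$, and the second ones then bound $s$. This estimator is a function of $z=(y_k,x_k,q_k,Q_k)_k$.

We write $T(z)$ for either estimator, with the corresponding $z$. We consider only those $z$ for which the variances in (3) are positive semidefinite, which include $z=0$. Any measurable convention may be used for ties and for a rank-deficient $\widehat M$.

## 4 Consistency and asymptotic distribution

For each group, define

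$$\rho_k(\theta)=\begin{pmatrix}\widehat\mu_Y^k-\gamma_0-g^\top\widehat\mu_X^k\\ \widehat\sigma_k^2-g^\top\widehat\Gamma_kg-s\end{pmatrix},\qquad D_k(\theta)=\begin{pmatrix}1&\widehat\mu_X^{k\top}&0\\0&2g^\top\widehat\Gamma_k&1\end{pmatrix},\qquad W_k(\theta)=\pi_k\begin{pmatrix}1&0\\0&\frac1{2\tau_k(\tau_k+\widehat\sigma_k)}\end{pmatrix}.$$

Stack the $\rho_k$ into $\rho$ and the $D_k$ into $D$, and let $W$ be block diagonal with blocks $W_k$. Denote by $D_0$ and $W_0$ the values of $D$ and $W$ at $\theta=\theta_0$, $z=0$.

The matrix $D_0$ is injective under $\mathbf H_1$. Indeed, if $D_0h=0$, the first rows of the blocks give $h_0=\dots=h_d=0$, and any second row then gives $h_{d+1}=0$. We may therefore set

$$L_M=(M^\top wM)^{-1}M^\top w,\qquad L_W=(D_0^\top W_0D_0)^{-1}D_0^\top W_0 .$$

The next two lemmas are deterministic. They assume $\mathbf H_1$, together with $\mathbf H_2$ for the optimal transport estimator.

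**Lemma 4.1.** *As $z\to0$, we have $\widehat\beta^M\to\beta$ and $\widehat\theta^W\to\theta_0$. For $z$ small enough,*

$$\widehat\beta^M-\beta=(\widehat M^\top w\widehat M)^{-1}\widehat M^\top w\,(y_k-b^\top x_k)_k, \tag{5}$$

$$\widehat\theta^W-\theta_0=(D^\top W\bar D)^{-1}D^\top W\rho(\theta_0), \tag{6}$$

*where $D$ and $W$ are evaluated at $\widehat\theta^W$, and $\bar D=D\big((\widehat\theta^W+\theta_0)/2\big)$.*

According to the estimator, let $\Lambda$ be the linear map

$$\Lambda z=L_M\,(y_k-b^\top x_k)_k\qquad\text{or}\qquad \Lambda z=L_W\,(y_k-b^\top x_k,\ q_k-b^\top Q_kb)_k .$$

**Lemma 4.2.** *There is a constant $C$ such that, for all small enough $z$ and $z'$,*

$$\|T(z')-T(z)-\Lambda(z'-z)\|\le C\,(\|z\|+\|z'\|)\,\|z'-z\|. \tag{7}$$

By the strong law of large numbers, $z\to0$ almost surely. Both estimators are thus strongly consistent under second moments alone. Taking one of the two points in (7) to be $0$ gives their limit laws.

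**Proposition 4.1.** *Under $\mathbf H_1$, we have $\sqrt n(\widehat\beta^M-\beta)\rightsquigarrow\mathcal N(0,\Gamma_M)$, where*

$$\Gamma_M=L_M\operatorname{diag}(\sigma_k^2+b^\top\Gamma_kb)_k\,L_M^\top .$$

**Proposition 4.2.** *Assume $\mathbf H_1$, $\mathbf H_2$ and $\mathbb E\|X\|^4+\mathbb EY^4<\infty$. Then $\sqrt n(\widehat\theta^W-\theta_0)\rightsquigarrow\mathcal N(0,\Gamma_W)$, where*

$$\Gamma_W=L_W\operatorname{diag}(\Sigma_1,\dots,\Sigma_K)L_W^\top,\qquad \Sigma_k=\operatorname{Var}\begin{pmatrix}V_k\\V_k^2\end{pmatrix}+\operatorname{Var}\begin{pmatrix}U_k\\U_k^2\end{pmatrix}.$$

**Remark 4.1.** The lemmas do not involve the sample sizes. If these differ and their ratios to $n$ have finite positive limits, the proofs are unchanged. The variance contributed by each sample is then divided by the corresponding limit.

## 5 The particular case of a degenerate limit

Passing from weak convergence to the Kolmogorov metric requires every coordinate of the limit to have positive variance. This can fail only in very special models.

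**Lemma 5.1.** *In Proposition 4.1, $\Gamma_M$ is positive definite if all $\sigma_k>0$, and in particular if $\sigma_\epsilon>0$. In Proposition 4.2, the diagonal entries of $\Gamma_W$ that correspond to $\beta$ are always positive. The last diagonal entry vanishes if and only if*

$$|Y-\mathbb E(Y\mid G)|=\sigma_\epsilon\quad\text{almost surely.} \tag{8}$$

## 6 Bootstrap confidence intervals

Each of the $2K$ samples is resampled with replacement, independently of the others. Let $z^*$ be computed from the resamples with the same centering constants as $z$. The bootstrap estimator is then $T(z^*)$.

Write $\mathbb P^*$ for probability given the data. The bootstrap is *strongly consistent in the Kolmogorov metric* if, almost surely,

$$\sup_t\Big|\mathbb P^*\big(\sqrt n(T(z^*)-T(z))\le t\big)-\mathbb P\big(\sqrt n(T(z)-T(0))\le t\big)\Big|\to0,$$

where the inequalities are coordinatewise. The percentile interval for $\beta_j$ runs from the $\alpha/2$ quantile to the $1-\alpha/2$ quantile of $T_j(z^*)$ under $\mathbb P^*$. It is *consistent* if its coverage tends to $1-\alpha$ for every $\alpha\in(0,1)$.

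**Proposition 6.1.** *Assume $\mathbf H_1$ and that the diagonal of $\Gamma_M$ is positive, as it is whenever $\sigma_\epsilon>0$. Then the bootstrap of $\widehat\beta^M$ is strongly consistent in the Kolmogorov metric, and the percentile interval for each $\beta_j$ is consistent.*

**Proposition 6.2.** *Under the assumptions of Proposition 4.2, the bootstrap of $\widehat\beta^W$ is strongly consistent in the Kolmogorov metric, and the percentile interval for each $\beta_j$ is consistent. Strong consistency holds for the whole vector $\widehat\theta^W$ unless (8) holds.*

## 7 Study of the added conditions

The next result shows that the moment and nondegeneracy conditions cannot be removed by any other method of proof.

**Proposition 7.1.** *Assume $\mathbf H_1$, together with $\mathbf H_2$ for the optimal transport estimator.*

*(i) If $\mathbb E\|X\|^4<\infty$ and $\mathbb EY^4=\infty$, then $\sqrt n(\widehat s-\sigma_\epsilon^2)$ is not tight.*

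*(ii) There is a model with bounded $X$ and $\mathbb EY^2<\infty$ in which asymptotic normality at rate $\sqrt n$, Kolmogorov consistency and percentile consistency all fail for the slope $\widehat\beta_1^W$.*

*(iii) If $\Gamma_M$ has a zero diagonal entry, at least one conclusion of Proposition 6.1 fails. If (8) holds under the assumptions of Proposition 4.2, the bootstrap of $\widehat\theta^W$ is not strongly consistent.*

These failures are instances of known phenomena. See Athreya (1987) for means with infinite variance and Babu (1984) for statistics with a vanishing linear term.

**Remark 7.1.** The interior point condition cannot be omitted either. In Proposition 4.2, replace $\Theta$ by $\Theta\cap\{g_1\ge\beta_1\}$. The former minimizer is still a minimizer whenever it lies in this set. The new sequence $\sqrt n(\widehat\beta_1^W-\beta_1)$ is nonnegative and, by Lemma 5.1, does not tend to zero in probability. It therefore has no centered Gaussian limit.

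## 8 Discussion

The proof rests on two features of the criterion: its residuals vanish at the truth, and they become quadratic in the parameter after reweighting. Almost sure validity of the bootstrap comes from the factor $\|z'-z\|$ in (7). Because of this factor, the argument needs only $z\to0$ along the observed sequence, with no rate.

The explicit covariance matrices also allow plug-in confidence intervals in any dimension. Our results are first order, so they do not say how such intervals compare with the bootstrap in small samples.

## Appendix A. Classical limit theorems

Besides the strong law of large numbers, the central limit theorem and Slutsky's lemma, we use two results.

**Theorem A.1** (Bickel and Freedman, 1981; van der Vaart, 1998, Theorem 23.4). *Let $\bar Z_n$ be the mean of the first $n$ terms of an i.i.d. sequence with finite covariance matrix $S$. Let $\bar Z_n^*$ be the mean of $n$ draws with replacement from these terms. For almost every sequence, the conditional law of $\sqrt n(\bar Z_n^*-\bar Z_n)$ converges weakly to $\mathcal N(0,S)$.*

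**Theorem A.2** (van der Vaart, 1998, Lemmas 2.11 and 21.2). *If distribution functions $F_n$ on $\mathbb R^m$ converge weakly to a continuous distribution function $F$, they converge uniformly. If moreover $m=1$ and $F$ is strictly increasing, then $F_n^{-1}(u)\to F^{-1}(u)$ for all $u\in(0,1)$.*

## Appendix B. Proofs

**Proof of Lemma 4.1.** By (1), $(\widehat\mu_Y^k)_k=\widehat M\beta+(y_k-b^\top x_k)_k$. This gives (5) and the convergence of $\widehat\beta^M$.

Let $z\to0$. By (1) and (2), $\varphi_n(\widehat\theta^W)\le\varphi_n(\theta_0)\to0$, so each square in (4) tends to zero at $\widehat\theta^W$. The first squares give $\widehat M\widehat\beta^W\to M\beta$, hence $\widehat\beta^W\to\beta$ by $\mathbf H_1$. The second ones give $\tau_k^2\to\sigma_k^2$, hence $\widehat s\to\sigma_\epsilon^2$ by (2).

For small $z$, the minimizer is therefore an interior point of $\Theta$, and $\nabla\varphi_n$ vanishes there. Since $\widehat\sigma_k-\tau_k=(\widehat\sigma_k^2-\tau_k^2)/(\widehat\sigma_k+\tau_k)$, we have

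$$\nabla(\widehat\sigma_k-\tau_k)^2=-2\,\frac{\widehat\sigma_k^2-\tau_k^2}{2\tau_k(\tau_k+\widehat\sigma_k)}\,\nabla(\tau_k^2).$$

The equation $\nabla\varphi_n(\widehat\theta^W)=0$ thus reads

$$D^\top W\rho(\widehat\theta^W)=0. \tag{9}$$

Since $g^\top\widehat\Gamma_kg-b^\top\widehat\Gamma_kb=(g+b)^\top\widehat\Gamma_k(g-b)$, we also have

$$\rho(\widehat\theta^W)=\rho(\theta_0)-\bar D\,(\widehat\theta^W-\theta_0).$$

Substituting this in (9) gives (6), because $D^\top W\bar D$ tends to the invertible matrix $D_0^\top W_0D_0$. $\square$

**Proof of Lemma 4.2.** By (1), (2) and (3),

$$\rho_k(\theta_0)=\big(y_k-b^\top x_k,\ \ q_k-b^\top Q_kb-y_k^2+(b^\top x_k)^2\big)^\top .$$

This is a polynomial in $z$ without constant term. Hence (5) and (6) both have the form

$$T(z)-T(0)=A(T(z),z)\,z,\qquad A(T(0),0)=\Lambda. \tag{10}$$

Near $(T(0),0)$, the matrix $A$ is built from polynomials, square roots of positive quantities and inverses of invertible matrices. It is therefore smooth, and so bounded and Lipschitz on a small ball.

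Write $T,A$ and $T',A'$ for the values at $z$ and at $z'$. Subtracting the two copies of (10) gives

$$T'-T=A'(z'-z)+(A'-A)z. \tag{11}$$

Thus, for some constant $C_1$,

$$\|T'-T\|\le C_1\|z'-z\|+C_1\|z\|\,\|T'-T\|.$$

When $C_1\|z\|\le1/2$, this yields $\|T'-T\|\le2C_1\|z'-z\|$. So $z\mapsto A(T(z),z)$ is Lipschitz near $0$, which gives $A'-\Lambda=O(\|z'\|)$ and $A'-A=O(\|z'-z\|)$. Inserting these bounds in (11) gives (7). $\square$

**Proof of Propositions 4.1 and 4.2.** The vector $z$ consists of $2K$ independent means of centered, square integrable vectors. So $z\to0$ almost surely, and $\sqrt n\,z\rightsquigarrow\mathcal N(0,S)$ with $S=n\operatorname{Var}(z)$. By (7) at the pair $(0,z)$,

$$\sqrt n\,(T(z)-T(0))=\Lambda\sqrt n\,z+o_{\mathbb P}(1)\rightsquigarrow\mathcal N(0,\Lambda S\Lambda^\top). \tag{12}$$

The pairs $(y_k,q_k)$ and $(b^\top x_k,b^\top Q_kb)$ are independent centered means of copies of $(V_k,V_k^2)$ and $(U_k,U_k^2)$. Hence $\Lambda S\Lambda^\top$ equals $\Gamma_M$ or $\Gamma_W$. $\square$

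**Proof of Lemma 5.1.** The first assertion follows from $L_MM=I$.

Let $(a_k,c_k)_k$ be row $j$ of $L_W$, where $0\le j\le d+1$. It is the transpose of $W_0D_0h$, with $h=(D_0^\top W_0D_0)^{-1}e_j$. Writing $h=(h_0,\tilde h,h_{d+1})$, we get

$$a_k=\pi_k(h_0+\tilde h^\top\mu_X^k),\qquad c_k=\frac{\pi_k}{4\sigma_k^2}\,(2b^\top\Gamma_k\tilde h+h_{d+1}). \tag{13}$$

Since $L_WD_0=I$, this row is nonzero and

$$\sum_ka_k=\mathbf 1_{\{j=0\}},\qquad\sum_kc_k=\mathbf 1_{\{j=d+1\}}. \tag{14}$$

Suppose that $(\Gamma_W)_{jj}=0$. Then each $a_kV_k+c_kV_k^2$ is constant. If $c_k=0$, this forces $a_k=0$, so some $c_k$ is nonzero.

Whenever $c_k\ne0$, the variable $V_k=U_k+\epsilon$ takes at most two values. A sum of two independent nonconstant variables has at least three support points, so $U_k=0$ and $\Gamma_kb=0$. By (13), all nonzero $c_k$ have the sign of $h_{d+1}$. Then (14) forces $j=d+1$.

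Taking the covariance of $a_kV_k+c_kV_k^2$ with $V_k$ gives $a_k\sigma_\epsilon^2+c_k\mathbb E\epsilon^3=0$, which also holds when $a_k=c_k=0$. Summing over $k$ and using (14), we find $\mathbb E\epsilon^3=0$, so all $a_k$ vanish. By (13) and $\mathbf H_1$, $(h_0,\tilde h)=0$, so every $c_k$ is nonzero. Hence every $V_k^2=\epsilon^2$ is constant, which is (8).

Conversely, (8) and (2) give $U_k=0$ and $\Gamma_kb=0$. Then $D_0^\top W_0D_0$ is block diagonal, so the last row of $L_W$ has all $a_k=0$. As $V_k^2$ is constant, the last diagonal entry of $\Gamma_W$ is zero. $\square$

**Proof of Propositions 6.1 and 6.2.** Apply Theorem A.1 to the $2K$ conditionally independent resamples. For almost every data sequence, $z\to0$ and $\sqrt n(z^*-z)\rightsquigarrow\mathcal N(0,S)$ under $\mathbb P^*$. Fix such a sequence. Then $z^*\to0$ in $\mathbb P^*$-probability, and (7) at the pair $(z,z^*)$ gives

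$$\sqrt n\,(T(z^*)-T(z))=\Lambda\sqrt n\,(z^*-z)+o_{\mathbb P^*}(1)\rightsquigarrow\mathcal N(0,\Lambda S\Lambda^\top). \tag{15}$$

The limits in (12) and (15) coincide. The coordinates concerned by the propositions have positive variances, by assumption or by Lemma 5.1. Their joint limiting distribution function has continuous marginals and is therefore continuous. Theorem A.2 gives strong consistency in the Kolmogorov metric.

Let $\kappa_n(u)$ be the conditional $u$-quantile of coordinate $j$ of the left side of (15). By Theorem A.2, it converges almost surely to the $u$-quantile of the Gaussian limit. The percentile interval contains $\beta_j$ exactly when

$$\kappa_n(\alpha/2)\le-\sqrt n\,(T_j(z)-\beta_j)\le\kappa_n(1-\alpha/2).$$

By (12), Slutsky's lemma and the symmetry of the limit, this event has probability tending to $1-\alpha$. $\square$

## Appendix C. Counterexamples to the uncorrected statements

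**Proof of Proposition 7.1 (i).** In the last row of $L_W$, choose $k$ with $c_k\ne0$, as (14) allows. Replace the $Y$-sample of group $k$ by an independent copy, and mark the resulting quantities with a prime. Both $z$ and $z'$ tend to zero under second moments, so (7) gives

$$\widehat s\,'-\widehat s=(c_k+o_{\mathbb P}(1))(q_k'-q_k)+O_{\mathbb P}(n^{-1/2}).$$

Suppose that $\sqrt n(\widehat s-\sigma_\epsilon^2)$ is tight. Then so is $\sqrt n(q_k'-q_k)$. Its characteristic function is $\phi(t/\sqrt n)^n$, where $\phi(t)=\mathbb E\cos(t\Delta)\ge0$ and $\Delta$ is the difference of two independent copies of $V_k^2$. By tightness, there is $t>0$ with $\phi(t/\sqrt n)^n\ge1/2$ for all $n$. Therefore

$$n\,\mathbb E\big[1-\cos(t\Delta/\sqrt n)\big]\le\log2 .$$

Fatou's lemma gives $\mathbb E\Delta^2<\infty$, hence $\mathbb EV_k^4<\infty$. It follows that $\mathbb E\epsilon^4<\infty$ and $\mathbb EY^4<\infty$, a contradiction. $\square$

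**Proof of Proposition 7.1 (ii).** Take $d=1$, $K=2$, $b=1$, and a bounded $X$ whose two groups have different means and different variances. For the slope row of $L_W$, we have $\tilde h>0$, since $\tilde h$ is a diagonal entry of a positive definite matrix. By (13), $c_1$ and $c_2$ cannot both vanish. By (14), $c_1=-c_2=:c\ne0$.

Let $n_r=2^{8^r}$ for $r\ge1$. Let $\epsilon$ be symmetric, with $\mathbb P(\epsilon^2=n_r^{3/4})=5/n_r$ and the remaining mass at zero. Then $\sigma_\epsilon^2=5\sum_rn_r^{-1/4}<\infty$. We work along $n=n_r$. Let $N_k$ and $N_k^*$ count the errors with $\epsilon^2=n^{3/4}$ in the $Y$-sample of group $k$ and in its resample.

With probability tending to one, no larger error is observed. The larger values contribute $O(n^{-2})$ to $\sigma_\epsilon^2$, and the smaller values of $\epsilon^2$ are at most $n^{3/32}$. Hence the variable

$$U_k^2+2U_k\epsilon+\epsilon^2\mathbf 1_{\{\epsilon^2<n^{3/4}\}}$$

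has mean $\sigma_k^2-5n^{-1/4}+O(n^{-2})$ and variance $O(n^{3/16})$. Unconditionally, a resample mean has the same expectation as the sample mean and at most twice its variance. Chebyshev's inequality therefore gives

$$n^{1/4}q_k=N_k-5+o_{\mathbb P}(1),\qquad n^{1/4}q_k^*=N_k^*-5+o_{\mathbb P}(1).$$

The counts have mean $5$, and the other coordinates of $z$ and $z^*$ are $O_{\mathbb P}(n^{-1/2})$. Writing $\beta_1^*$ for the bootstrap slope, we obtain from (7)

$$n^{1/4}(\widehat\beta_1^W-\beta_1)=c(N_1-N_2)+o_{\mathbb P}(1),\qquad n^{1/4}(\beta_1^*-\beta_1)=c(N_1^*-N_2^*)+o_{\mathbb P}(1).$$

The counts $N_1,N_2$ converge in law to independent Poisson variables with mean $5$. So $\sqrt n(\widehat\beta_1^W-\beta_1)$ is not tight.

The event $B=\{N_1=10,\ N_2=0\}$ has limiting probability $e^{-10}5^{10}/10!>2.6\,e^{-10}$. On $B$, we have $N_2^*=0$, and $N_1^*$ is conditionally binomial with parameters $(n,10/n)$. By Markov's inequality, the remainders above are also negligible under $\mathbb P^*$, in probability.

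Consider $\mathbb P^*(n^{1/4}|\beta_1^*-\widehat\beta_1^W|\le|c|/2)$. Up to $o_{\mathbb P}(1)$, it equals $e^{-10}10^{10}/10!<1$ on $B$, and it equals $1$ on $\{N_1=N_2=0\}$. Both events have positive limiting probability. This quantity therefore approaches no deterministic sequence, and Kolmogorov consistency fails.

Finally, take $\alpha=2.5\,e^{-10}$. On $B$,

$$\mathbb P^*\big(c(\beta_1^*-\beta_1)\le0\big)\le e^{-10}+o_{\mathbb P}(1),$$

and $e^{-10}<\alpha/2$. So the percentile interval misses $\beta_1$ with probability at least $\mathbb P(B)-o(1)$, whose limit exceeds $\alpha$. $\square$

**Proof of Proposition 7.1 (iii).** Let $E$ be the range of $S$, which almost surely contains $z$ and $z^*$. By the central limit theorem and Theorem A.1, $\sqrt n(z,z^*)\rightsquigarrow(\zeta,\zeta+\zeta')$, where $\zeta$ and $\zeta'$ are independent $\mathcal N(0,S)$ vectors. Let $f$ be a coordinate of $T-T(0)$ with zero asymptotic variance. Its linear part vanishes on $E$.

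Suppose first that $f(z)=p(z)+o(\|z\|^r)$ on $E$, where $p$ is a nonzero homogeneous polynomial on $E$ of degree $r\ge2$. Then

$$n^{r/2}f(z)\rightsquigarrow p(\zeta),\qquad n^{r/2}\big(f(z^*)-f(z)\big)\rightsquigarrow p(\zeta+\zeta')-p(\zeta).$$

The Kolmogorov distance is invariant under scaling. So strong consistency, averaged over the data, would force these two limit laws to be equal. In $L^2$ norm we would then have

$$2^{r/2}\|p(\zeta)\|_2=\|p(\zeta+\zeta')\|_2<\|p(\zeta+\zeta')-p(\zeta)\|_2+\|p(\zeta)\|_2=2\|p(\zeta)\|_2 .$$

The inequality is strict because $p(\zeta+\zeta')$ is not a multiple of $p(\zeta)$. This is impossible for $r\ge2$.

For the moment estimator, $f$ is rational and regular at $0$. Either such a $p$ exists, or $f$ vanishes on $E$ near $0$. In the latter case the percentile interval eventually reduces to the true value, and its coverage tends to $1$.

For the optimal transport estimator under (8), take $f=\widehat s-\sigma_\epsilon^2$. Since $A$ is smooth, (10) gives the expansion with $r=2$, and it remains to check that $p\ne0$ on $E$. The last equation of (9) states that a positively weighted sum of the $\widehat\sigma_k^2-\tau_k^2$ is zero. So for some $k$,

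$$\widehat s\le\tau_k^2\le\widehat\sigma_k^2=\sigma_\epsilon^2-y_k^2 .$$

Thus $nf(z)\le-n\min_ky_k^2$, so $nf(z)$ does not tend to zero in probability. Hence $p\ne0$ on $E$. $\square$
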